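\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage{enumerate}

\def\NN{\mathbb{N}}
\def\EE{\mathbb{E}}
\def\XX{\mathbf{X}}
\def\Act{\mathbf{A}}
\def\KK{\mathbf{K}}
\def\cS{\mathcal{S}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cE{\mathcal{E}}
\def\eps{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{On stationary optimal policies for the expected total reward and their dependence on the initial distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the existence theorem of Dufour and Genadot for Markov decision processes with unbounded returns can be strengthened. A three-state example shows that it fails when gains and losses are summed separately, as in its statement. We therefore use the limit of the expected partial sums, for which it holds. For this criterion and time-homogeneous Borel models, its hypotheses yield a deterministic stationary optimal policy, although there may be no value function.

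This policy cannot in general be made independent of the initial distribution. In a compact model with two actions and continuous data, every limit measurable policy, and so every Borel policy, loses at least half of the optimal reward for some initial distribution satisfying the hypotheses. This remains so if the series of expected rewards is required to converge absolutely, uniformly over the policies. A set of convergence rates in the tail hypothesis guarantees a common limit measurable optimal policy in every model if and only if one null sequence eventually dominates each of these rates.
\end{abstract}

\section{Introduction}

Our aim is to determine how much can be added to the conclusion of the existence theorem of Dufour and Genadot \cite[Theorem 4.4]{DG}. That theorem allows rewards that are unbounded on both sides and action sets that are not compact. Its hypotheses refer to one initial distribution $\nu$, and it provides a randomized, history-dependent policy that is optimal for $\nu$. For a time-homogeneous model one would like this policy to be stationary, and to be the same for all the distributions that satisfy the hypotheses. We show that the first improvement is possible and that the second is not.

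The obstruction appears in the following model. The initial state is a sequence $y\in[0,1]^{\NN^*}$, which the decision maker sees in full. A single choice $a\in\{0,1\}$ is made, and the reward accumulated over the first $n$ stages is
$$1-|y_n-a|.$$
Thus one has to guess the limit of $y$. The hypotheses of \cite{DG} say that this limit exists in $L^1(\nu)$. It turns out that they do not allow it to be read off from $y$ by a Borel rule that ignores $\nu$.

Stationary optimal policies are classically obtained from a value function defined state by state. See Strauch \cite{Strauch} for nonpositive rewards, Sch\"al \cite{Schal1} for a tail condition imposed at every initial state, Ja\'skiewicz and Nowak \cite{JN} for discounted unbounded returns, and the survey \cite{Feinberg}. The compactness method of Sch\"al \cite{Schal2} and Balder \cite{Balder89,Balder92}, which is followed in \cite{DG}, needs no value function. In \cite{DG} the tail condition is imposed only after averaging over $\nu$, so that gains and losses from different initial states may cancel. The total reward may then be undefined from almost every state. We know of no earlier result on stationary policies in this situation.

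The criterion requires some care. In \cite{DG} the expected gains and the expected losses are summed separately, with $\infty-\infty=-\infty$. With that definition the theorem is false (Section \ref{sec-three}). The arguments of \cite{DG} apply to the limit $L$ of the expected partial sums, and our other results concern $L$. For time-homogeneous Borel models they are as follows.
\begin{enumerate}[(1)]
\item Assume the tail condition, a finite optimal value, and a bound on the expected gains at each stage that is uniform over the policies. Then $L$ is a constant minus the expected total of a nonnegative stationary cost (Theorem \ref{thm-rep}). If an optimal policy exists, then a deterministic stationary one exists (Theorem \ref{thm-stat}). No continuity or compactness is needed.
\item In the guessing model, every limit measurable policy earns at most half of the optimal value for some $\nu$ that satisfies the hypotheses of \cite{DG}. One can require in addition that $\sum_t|\EE[r(X_t,A_t)]|$ converge uniformly over the policies (Theorem \ref{thm-ex}). The limit measurable policies include the Borel and the analytically measurable ones.
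\item Consider the distributions that satisfy the hypotheses of \cite{DG} with a tail rate in a given set $\cE$. They have a common limit measurable optimal policy, in every model, exactly when one null sequence eventually dominates each member of $\cE$ (Theorem \ref{thm-main}).
\end{enumerate}

The proof of (1) rests on a convergence theorem. The finite-horizon values may oscillate, but the amount by which a decision falls short of them converges almost surely along suitable horizons. The limit plays the role of Mandl's discrepancy function \cite{Mandl}.

The closest precedent for (2) is Blackwell's theorem \cite{Blackwell} that no Borel function identifies the limit in probability of every convergent random sequence of zeros and ones. The guessing model is built on his problem, and his theorem already excludes a common optimal policy that is Borel and deterministic. To obtain absolute convergence together with the rates, we combine the Ramsey theorem of Galvin and Prikry \cite{GP}, in Ellentuck's form \cite{Ellentuck}, with the ordering of a binary tree that underlies the divergent rearrangements of Haar series of Ul'yanov and Olevskii; see \cite{Olevskii}.

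Section \ref{sec-model} introduces the model and the two criteria. The convergence theorem is proved in Section \ref{sec-conv} and applied in Section \ref{sec-exist}. Section \ref{sec-examples} contains the examples and the characterization (3). An inequality for random orderings is left to the appendix.

\section{Formulation of the control problem}
\label{sec-model}

\subsection{Notation and measurable selections}

Let $\NN^*=\{1,2,\ldots\}$. For a Borel space $Z$, the space $\cP(Z)$ of probability measures carries the weak topology. A \emph{selector} of a set $C\subset Z\times W$ with nonempty sections $C_z$ is a map $s$ such that $s(z)\in C_z$ for all $z$.

The \emph{limit $\sigma$-algebra} is the smallest $\sigma$-algebra that contains the Borel sets and is closed under the Souslin operation. It contains the analytic sets, and its members are universally measurable. A composition of limit measurable maps is limit measurable \cite[Appendix B]{BS}.

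\begin{lemma}
\label{lem-sel}
Let $Z,Y,W$ be Borel spaces and let $C\subset Z\times W$ be Borel with nonempty sections. Let $h:Y\times W\to[-\infty,\infty]$ be Borel, and let $y:Z\to Y$ and $c:Z\to[-\infty,\infty]$ be limit measurable. Then $z\mapsto\sup_{w\in C_z}h(y(z),w)$ is limit measurable. Moreover, $C$ has a limit measurable selector $s$ such that $h(y(z),s(z))\ge c(z)$ whenever some point of $C_z$ satisfies this inequality.
\end{lemma}
\textbf{Proof:} The function $(z,u)\mapsto\sup_{w\in C_z}h(u,w)$ has analytic strict upper level sets, and the first claim follows by composition. By the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris}, the Borel set
$$\{((z,u,\gamma),w): w\in C_z,\ h(u,w)\ge\gamma\}$$
has a limit measurable selector over its projection, which is analytic. Compose this selector with $z\mapsto(z,y(z),c(z))$. Where the composition is undefined, use a limit measurable selector of $C$, given by the same theorem. \hfill$\Box$

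\subsection{The model}

A \emph{model} consists of:
\begin{enumerate}[(a)]
\item Borel spaces $\XX$ of states and $\Act$ of actions;
\item a Borel set $\KK\subset\XX\times\Act$ of feasible pairs, which has a Borel selector;
\item a Borel stochastic kernel $Q$ on $\XX$ given $\KK$;
\item a Borel reward $r:\KK\to[-\infty,\infty)$ and a discount factor $\beta\in(0,1]$.
\end{enumerate}
This is the time-homogeneous case of \cite{DG}, with $r_t=\beta^{t-1}r(x_t,a_t)$.

A policy $\pi=(\pi_t)$ is a sequence of universally measurable kernels that choose a feasible action given the history. It is called Borel, or limit measurable, if its kernels are. A measurable selector $\varphi$ of $\KK$ defines the \emph{deterministic stationary} policy $A_t=\varphi(X_t)$. For $\nu\in\cP(\XX)$, let $P^\pi_\nu$ be the law of $(X_t,A_t)_{t\ge1}$ on $\Omega=\KK^{\NN^*}$, and let $\cS(\nu)$ be the set of these strategic measures. Put
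$$\cS(x)=\cS(\delta_x),\qquad \cS(x,a)=\{P\in\cS(x):P(A_1=a)=1\},\qquad \cS^\circ(x)=\bigcup_a\cS(x,a).$$

A measure $P\in\cP(\Omega)$ belongs to $\cS(\nu)$ if and only if $X_1$ has law $\nu$ and each $X_{t+1}$ has conditional law $Q(\cdot|X_t,A_t)$ given the first $t$ stages. In that case $P$ is generated by a Borel policy. We use the following standard consequences; see \cite[Chapters 3 and 5]{DY} and \cite[Section 3]{Yu}.
\begin{itemize}
\item The multifunctions $\cS(x)$, $\cS(x,a)$ and $\cS^\circ(x)$ have Borel graphs.
\item Mixtures of strategic measures are strategic. So are almost all their conditional laws given $X_1$, or given $(X_1,A_1)$.
\item (Concatenation.) Let $\nu_{n+1}$ be the law of $X_{n+1}$ under $P\in\cS(\nu)$. The law $\theta^nP$ of $(X_t,A_t)_{t>n}$ belongs to $\cS(\nu_{n+1})$. It can be replaced by any other element of $\cS(\nu_{n+1})$ without changing the law of the first $n$ stages.
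\end{itemize}

\paragraph{The two criteria.}
For $P\in\cP(\Omega)$ set $R_0(P)=0$ and
$$R_n(P)=\sum_{t=1}^n\beta^{t-1}\EE^P[r^+(X_t,A_t)]-\sum_{t=1}^n\beta^{t-1}\EE^P[r^-(X_t,A_t)],$$
with $\infty-\infty=-\infty$. These functions of $P$ are Borel. The criterion $J$ of \cite{DG} is the same expression with $n=\infty$.

For $\nu\in\cP(\XX)$ let
\begin{align*}
M_n(\nu)&=\sup_{P\in\cS(\nu)}\sum_{t=1}^n\beta^{t-1}\EE^P[r^+(X_t,A_t)],\\
\eps_n(\nu)&=\sup_{p>m\ge n}\ \sup_{P\in\cS(\nu)}\Big[\sum_{t=m+1}^p\beta^{t-1}\EE^P[r(X_t,A_t)]\Big]^+ .
\end{align*}
We call $\nu$ \emph{regular} if every $M_n(\nu)$ is finite and $\eps_n(\nu)\to0$. The sequence $\eps_n(\nu)$ is nonincreasing. For regular $\nu$ it is finite, since $\eps_0\le M_n+\eps_n$, and
\begin{equation}
\label{eq-mono}
R_p(P)\le R_m(P)+\eps_m(\nu)\qquad\text{for } p\ge m,\ P\in\cS(\nu).
\end{equation}
The same inequality holds for $v_n(\nu)=\sup_{P\in\cS(\nu)}R_n(P)$. Hence the limits
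$$L(P)=\lim_nR_n(P),\qquad v(\nu)=\lim_nv_n(\nu)$$
exist in $[-\infty,\infty)$. We have $L(P)=J(P)$ unless both series in $J(P)$ diverge.

Let $L^*(\nu)=\sup_{P\in\cS(\nu)}L(P)$. Unless $J$ is mentioned, \emph{optimal} means attaining this supremum. Clearly $L^*(\nu)\le v(\nu)\le\eps_0(\nu)$. By concatenation, the law $\nu_{n+1}$ of $X_{n+1}$ under any $P\in\cS(\nu)$ is again regular, and
\begin{equation}
\label{eq-shift}
\beta^n\eps_m(\nu_{n+1})\le\eps_{n+m}(\nu),\qquad \beta^nL^*(\nu_{n+1})\le\beta^nv(\nu_{n+1})\le\eps_n(\nu).
\end{equation}

\section{Almost sure convergence of the finite-horizon shortfalls}
\label{sec-conv}

Fix horizons $1\le n_1<n_2<\cdots$, and let
$$\cN=\Big\{\nu\text{ regular}:\ \sum_k\eps_{n_k}(\nu)<\infty\Big\}.$$
Every regular $\nu$ belongs to $\cN$ for some choice of the horizons. By \eqref{eq-shift}, if $\nu\in\cN$ then the law of each $X_t$ under each policy is also in $\cN$.

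Define the limit measurable functions
$$V_n(x)=\sup_{P\in\cS(x)}R_n(P),\qquad D_n(x,a)=\sup_{P\in\cS(x,a)}R_n(P).$$
We compare $V_n$ with the best reward available under a restriction on the policy. A restriction is described by a Borel space $Z$, a Borel map $\xi:Z\to\XX$, and a Borel set $C\subset Z\times\cP(\Omega)$ with $\emptyset\ne C_z\subset\cS(\xi(z))$. We write
$$F_n(z)=\sup_{P\in C_z}R_n(P),\qquad g_n(z)=V_n(\xi(z))-F_n(z)\in[0,\infty].$$
Here and below, a difference whose first term is $V_n(x)$ is set to $0$ when $V_n(x)$ is infinite. In the next two statements, $\lambda\in\cP(Z)$ is any measure whose image under $\xi$ is $\nu$.

\begin{lemma}
\label{lem-int}
If $\nu$ is regular, then $\int F_n^+d\lambda\le M_n(\nu)$ and
$$\int F_n\,d\lambda=\sup_sR_n\Big(\int s\,d\lambda\Big),$$
where $s$ ranges over the universally measurable selectors of $C$. In particular, $\int V_n\,d\nu=v_n(\nu)$.
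\end{lemma}
\textbf{Proof:} If $s$ is universally measurable and $s(z)\in\cS(\xi(z))$, then $\int s\,d\lambda\in\cS(\nu)$. Its expected gains up to time $n$ are at most $M_n(\nu)$. Therefore
\begin{equation}
\label{eq-mix}
\int R_n(s(z))^+\lambda(dz)\le M_n(\nu),\qquad R_n\Big(\int s\,d\lambda\Big)=\int R_n(s(z))\,\lambda(dz).
\end{equation}
Lemma \ref{lem-sel} gives selectors $s_j$ of $C$ with $R_n(s_j)\ge\min(F_n-1/j,j)$. The bound on $\int F_n^+d\lambda$ follows by monotone convergence. Thus $F_n<\infty$ almost everywhere, and for each $\delta>0$ some selector satisfies $R_n(s)\ge F_n-\delta$ almost everywhere. With \eqref{eq-mix}, this proves the identity. For the last claim, take $Z=\XX$ and $C_x=\cS(x)$, and condition on $X_1$. \hfill$\Box$

\begin{theorem}
\label{thm-conv}
Let $\nu\in\cN$ with $v(\nu)>-\infty$. Then $g_{n_k}$ converges $\lambda$-almost everywhere to a function $g$ with values in $[0,\infty]$, and $\int g_{n_k}d\lambda\to\int g\,d\lambda$.
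\end{theorem}
\textbf{Proof:} We omit $\nu$ from $v_n$, $v$ and $\eps_n$. Since $v_n\ge v-\eps_0>-\infty$, Lemma \ref{lem-int} shows that each $V_n$ is $\nu$-integrable.

Fix $m<p$, $j\in\NN^*$ and $\delta>0$, and let $B=\{g_m>g_p\}\cap\{g_p\le j\}$. We impose the restriction only on $B$. By Lemma \ref{lem-sel} there is a limit measurable map $s$ such that, almost everywhere,
\begin{align*}
&s(z)\in C_z,&&R_p(s(z))\ge F_p(z)-\delta&&\text{for }z\in B,\\
&s(z)\in\cS(\xi(z)),&&R_p(s(z))\ge V_p(\xi(z))-\delta&&\text{for }z\notin B.
\end{align*}
At the shorter horizon, $R_m(s(z))$ is at most $F_m(z)$ on $B$ and at most $V_m(\xi(z))$ elsewhere. By \eqref{eq-mix}, the measure $P=\int s\,d\lambda\in\cS(\nu)$ satisfies
$$R_p(P)\ge v_p-\int_Bg_p\,d\lambda-\delta>-\infty,\qquad R_m(P)\le v_m-\int_Bg_m\,d\lambda.$$
Insert these bounds in \eqref{eq-mono}, and let $\delta\to0$ and then $j\to\infty$. We obtain
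\begin{equation}
\label{eq-key}
\int_{\{g_m>g_p\}}(g_m-g_p)\,d\lambda\le v_m-v_p+\eps_m.
\end{equation}

Let $d_k=g_{n_k}-g_{n_{k+1}}$ on $\{g_{n_k}>g_{n_{k+1}}\}$, and let $d_k=0$ elsewhere. The terms $v_m-v_p$ in \eqref{eq-key} telescope, so
$$\sum_k\int d_k\,d\lambda\le v_{n_1}-v+\sum_k\eps_{n_k}<\infty.$$
The functions $g_{n_k}+\sum_{i<k}d_i$ are nonnegative and nondecreasing in $k$. Apply monotone convergence to them, and subtract the integrable function $\sum_id_i$. Both claims follow. \hfill$\Box$

\bigskip

We apply this to the shortfall of an action and to that of a strategic measure $P\in\cS(x)$:
$$\Delta(x,a)=\limsup_k\,[V_{n_k}(x)-D_{n_k}(x,a)],\qquad G(x,P)=\limsup_k\,[V_{n_k}(x)-R_{n_k}(P)].$$
Both functions are limit measurable, take values in $[0,\infty]$, and do not depend on $\nu$.

\begin{corollary}
\label{cor-id}
Let $\nu\in\cN$ with $v(\nu)>-\infty$. For every $\lambda\in\cP(\KK)$ with first marginal $\nu$,
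\begin{equation}
\label{eq-step}
\int r\,d\lambda+\beta v(\lambda Q)=v(\nu)-\int\Delta\,d\lambda.
\end{equation}
For every universally measurable selector $s$ of $x\mapsto\cS(x)$,
\begin{equation}
\label{eq-G}
L\Big(\int s\,d\nu\Big)=v(\nu)-\int G(x,s(x))\,\nu(dx).
\end{equation}
\end{corollary}
\textbf{Proof:} First take $Z=\KK$ and $C_{(x,a)}=\cS(x,a)$. By Lemma \ref{lem-int} and conditioning, $\int D_n\,d\lambda$ is the supremum of $R_n$ over the strategic measures under which $(X_1,A_1)$ has law $\lambda$. By concatenation it equals $\int r\,d\lambda+\beta v_{n-1}(\lambda Q)$. It also equals $v_n(\nu)-\int g_n\,d\lambda$. Put $n=n_k$ and apply Theorem \ref{thm-conv} to get \eqref{eq-step}.

Next take $Z=\{(x,P):P\in\cS(x)\}$ and $C_{(x,P)}=\{P\}$, and let $\lambda$ be the image of $\nu$ under $x\mapsto(x,s(x))$. Then $R_n(\int s\,d\nu)=v_n(\nu)-\int g_n\,d\lambda$, and \eqref{eq-G} follows in the same way. \hfill$\Box$

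\section{Existence of stationary optimal policies}
\label{sec-exist}

We first recall the hypotheses of \cite{DG} for a given $\nu$, and check that they yield an optimal policy for $L$. Write $H_t=(X_1,A_1,\ldots,X_t)$.

\paragraph{Assumption A.}
\begin{enumerate}
\item[(A.1)] $\eps_n(\nu)\to0$.
\item[(A.2)] Let $t\in\NN^*$, $\delta>0$, and let $f$ be bounded and continuous on $\XX$. Then $Qf(x_t,a_t)$ has a continuous restriction to some closed set $C\subset\KK^t$ with $\sup_{P\in\cS(\nu)}P((H_t,A_t)\notin C)<\delta$.
\end{enumerate}

\paragraph{Assumption B.}
Let $t\in\NN^*$ and $\delta>0$. Then some closed set $F\subset\KK^{t-1}\times\XX$ satisfies
$$\sup_{P\in\cS(\nu)}\EE^P\big[\mathbf{1}_{\{H_t\notin F\}}\,(1\vee r^+(X_t,A_t))\big]<\delta,$$
and $r(x_t,a_t)$ is bounded above and strongly coercive on $(F\times\Act)\cap\KK^t$.

\medskip

Strong coercivity means the following. Suppose that the points $(h^j,a^j)$ lie in this set, that $h^j\to h$ in $\KK^{t-1}\times\XX$, and that their rewards have upper limit $c>-\infty$. Then a subsequence of $(a^j)$ converges to some $a$ such that $(h,a)$ lies in the set and has reward at least $c$.

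\begin{remark}
Assumption (A.1) is Sch\"al's Condition (C). Assumption B makes every $M_n(\nu)$ finite, so Assumptions A and B imply that $\nu$ is regular. Apart from this, (A.2) and B are used only in the next proposition.
\end{remark}

We call $\nu$ \emph{admissible} if it satisfies Assumptions A and B and $L^*(\nu)>-\infty$.

\begin{proposition}[after \cite{DG}]
\label{prop-DG}
Every admissible $\nu$ has an optimal policy for $L$.
\end{proposition}
\textbf{Proof:} We use two facts from \cite{DG} on which the convention for $\infty-\infty$ has no bearing.
\begin{itemize}
\item Under B, each map $P\mapsto\EE^P[r(X_t,A_t)]$ is upper semicontinuous on $\cS(\nu)$. This is Corollary 3.3 there, as applied in the proof of Proposition 4.3.
\item If (A.2) holds and nonpositive rewards $\tilde r_t$ satisfy B, then the sets $\{P:\sum_t\EE^P[\tilde r_t]\ge c\}$, with $c$ real, are relatively compact in $\cS(\nu)$. This is a case of Proposition 4.2 there.
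\end{itemize}
By the first fact, $L=\inf_n(R_n+\eps_n(\nu))$ is upper semicontinuous. Fix a real $c<L^*(\nu)$. On $\{L\ge c\}$, inequality \eqref{eq-mono} gives
$$\beta^{t-1}\EE^P[r^-(X_t,A_t)]\le M_t(\nu)+\eps_0(\nu)-c.$$
For small enough weights $w_t>0$, the rewards $\tilde r_t=w_t\min(r,0)$ therefore have expected total at least $-1$ on this set. They inherit B from $r$. By the second fact, the nonempty closed set $\{L\ge c\}$ is compact, and $L$ attains its maximum. \hfill$\Box$

\bigskip

The next result turns the problem into one with nonpositive rewards and the same transitions.

\begin{theorem}
\label{thm-rep}
Let $\nu\in\cN$ with $L^*(\nu)>-\infty$. For every $P\in\cS(\nu)$,
$$L(P)=v(\nu)-\sum_{t=1}^\infty\beta^{t-1}\EE^P[\Delta(X_t,A_t)].$$
In particular, $L(P)$ depends only on the occupation measure $\sum_t\beta^{t-1}P((X_t,A_t)\in\cdot)$.
\end{theorem}
\textbf{Proof:} Let $\nu_t$ be the law of $X_t$, and put $u_n=R_n(P)+\beta^nv(\nu_{n+1})$. Then $u_0=v(\nu)$ is finite. Since $L(P)=R_n(P)+\beta^nL(\theta^nP)$, \eqref{eq-shift} yields
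$$L(P)\le u_n\le R_n(P)+\eps_n(\nu),$$
and so $u_n\to L(P)$. If $u_{n-1}$ is finite, then \eqref{eq-step} applies to the law of $(X_n,A_n)$ and gives
$$u_n=u_{n-1}-\beta^{n-1}\EE^P[\Delta(X_n,A_n)].$$
When all the $u_n$ are finite, we sum these identities. Otherwise, at the first $n$ with $u_n=-\infty$ we have $\EE^P[\Delta(X_n,A_n)]=\infty$, and both sides of the formula equal $-\infty$. \hfill$\Box$

\begin{theorem}
\label{thm-stat}
There is a limit measurable deterministic stationary policy $\varphi$, depending only on the model and on $(n_k)$, which is optimal for every $\nu\in\cN$ such that $L^*(\nu)$ is finite and attained.
\end{theorem}
\textbf{Proof:} The quantity $G(x,P)$ is a Borel function of $P$ and of the limit measurable vector $(V_{n_k}(x))_k$. Apply Lemma \ref{lem-sel} to $-G$. The function
$$G_*(x)=\inf_{P\in\cS^\circ(x)}G(x,P)$$
is limit measurable, and some limit measurable selector $s^*$ of $\cS^\circ$ attains this infimum wherever it is attained. Let $\varphi(x)$ be the first action under $s^*(x)$.

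Let $\nu$ be as in the statement, and let $P=P^\pi_\nu$ be optimal, with $\pi$ Borel. We first remove the randomization at time $1$. Choose a Borel map $f:\XX\times[0,1]\to\Act$ such that $(x,f(x,u))\in\KK$ and $f(x,\cdot)$ sends Lebesgue measure to $\pi_1(\cdot|x)$. Let $s_u(x)\in\cS^\circ(x)$ be obtained by playing $f(x,u)$ and then following $\pi$, and put $P^u=\int s_u\,d\nu$. Then $P=\int_0^1P^u\,du$. Since $R_n\le\eps_0(\nu)$ on $\cS(\nu)$, Fatou's lemma gives $L(P)\le\int_0^1L(P^u)\,du$. Hence some $P^u$ is optimal. Fix such a $u$.

By \eqref{eq-G}, the integral $\int G(x,s_u(x))\,\nu(dx)$ is finite, and no selector of $\cS^\circ$ gives a smaller one. For each $\delta>0$, Lemma \ref{lem-sel} provides a selector $s$ with $G(x,s(x))\le G_*(x)+\delta$. It follows that $G(x,s_u(x))=G_*(x)$ for $\nu$-almost every $x$. At these points $s^*$ also attains the infimum. By \eqref{eq-G} again, $P^*=\int s^*d\nu$ is optimal, and under it $A_1=\varphi(X_1)$.

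Let $\nu_t$ be the law of $X_t$ under $P^\varphi_\nu$. We have
$$L^*(\nu)=R_1(P^\varphi_\nu)+\beta L(\theta P^*),$$
and both terms are finite. By concatenation, $\theta P^*$ is optimal for $\nu_2$. Thus $\nu_2$ satisfies the same hypotheses as $\nu$. Induction and \eqref{eq-shift} give
$$L^*(\nu)=R_n(P^\varphi_\nu)+\beta^nL^*(\nu_{n+1})\le R_n(P^\varphi_\nu)+\eps_n(\nu).$$
Letting $n\to\infty$, we get $L(P^\varphi_\nu)\ge L^*(\nu)$. \hfill$\Box$

\begin{corollary}
\label{cor-stat}
Every admissible $\nu$ has a Borel deterministic stationary optimal policy.
\end{corollary}
\textbf{Proof:} Choose the horizons so that $\nu\in\cN$, and apply Proposition \ref{prop-DG} and Theorem \ref{thm-stat}. The map $\varphi$ agrees with a Borel selector of $\KK$ almost everywhere for $\sum_t2^{-t}\nu_t$. This selector generates the same strategic measure. \hfill$\Box$

\section{Examples}
\label{sec-examples}

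The first example explains the choice of $L$. The second shows that the hypotheses do not provide a value function. The third shows that the dependence on the horizons in Theorem \ref{thm-stat} cannot be removed.

In all three, $\beta=1$, the spaces $\XX$ and $\Act$ are compact, $\KK=\XX\times\Act$, the reward is continuous, and $Q$ is weakly continuous. Assumptions (A.2) and B therefore hold for every $\nu$, with no exceptional sets.

\subsection{A three-state model with no optimal policy for $J$}
\label{sec-three}

Let $\XX=\{-1,0,1\}$, $\Act=[0,1]$, $\nu=\frac12(\delta_{-1}+\delta_1)$, and
$$r(x,a)=x-|x|a^2.$$
The state $0$ is absorbing. From $\pm1$, action $a$ leads to $0$ with probability $a$, and to each of $-1$ and $1$ with probability $(1-a)/2$.

Under every policy $\EE[X_t]=0$, so
$$\EE[r(X_t,A_t)]=-\EE[|X_t|A_t^2]\le0.$$
Hence (A.1) holds and $J\le L\le0$. The constant action $a>0$ gives an expected lifetime of $1/a$, and $J=-a$. Thus $\sup J=0$.

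A policy with $J=0$ would have to play $0$ almost surely until absorption. It would then never be absorbed, both series in $J$ would diverge, and $J=-\infty$. So the supremum is not attained, although all the hypotheses of \cite[Theorem 4.4]{DG} hold. The step that fails is the last one in the proof of \cite[Proposition 4.3]{DG}, which gives upper semicontinuity of $L$ but not of $J$.

\subsection{A model without a value function}

Let $\XX=\{-1,1\}^{\NN^*}$, with a single action and $r(x)=x_1$. The transition is the shift $S$, and $\nu$ is the law of independent fair signs. All the expected rewards vanish, so $\nu$ is admissible.

Here $V_n(x)=x_1+\cdots+x_n$ has upper limit $+\infty$ and lower limit $-\infty$ almost surely. Moreover, no measurable real function satisfies $V=r+QV$ almost everywhere. Otherwise the laws of $V_n=V-V\circ S^n$ would be tight, contrary to the central limit theorem.

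\subsection{A model with no common optimal policy}

Let $\XX=[0,1]^{\NN^*}\times\{*,0,1\}$ and $\Act=\{0,1\}$, and let $S$ again denote the shift. The transitions are deterministic:
$$
\begin{array}{c|c|c}
\text{state}&\text{reward for action }a&\text{next state}\\ \hline
(y,*)&1-|y_1-a|&(y,a)\\
(y,i),\ i\in\{0,1\}&|y_1-i|-|y_2-i|&(Sy,i)
\end{array}
$$
From $(y,*)$, the first $n$ rewards add up to $1-|y_n-A_1|$. This is the \emph{guessing model} of the introduction. A \emph{rate} is a nonincreasing sequence of positive numbers that tends to $0$.

\begin{theorem}
\label{thm-ex}
Let $\pi$ be a limit measurable policy in the guessing model. There are integers $n_1<n_2<\cdots$ such that, for every rate $e$ with $\sum_ke_{n_k}=\infty$, some admissible $\nu$ carried by the states $(y,*)$ has the following properties.
\begin{enumerate}[(a)]
\item $\eps_n(\nu)\le e_n$ for all large $n$.
\item $\displaystyle\lim_n\sup_{P\in\cS(\nu)}\sum_{t>n}\big|\EE^P[r(X_t,A_t)]\big|=0$.
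\item $L^*(\nu)=1$ and $L(P^\pi_\nu)\le1/2$. If $\pi$ is deterministic, then $L(P^\pi_\nu)=0$.
\end{enumerate}
\end{theorem}
\textbf{Proof:} We use sequences that all make the same jumps in the same order, and differ only in the times of the jumps.

\medskip\noindent\emph{The sequences.}
For $\ell\ge1$, let the $\ell$-th \emph{leg} consist of $4^\ell$ jumps of size $(-1)^{\ell-1}4^{-\ell}$. List the jumps of the successive legs as $\kappa_1,\kappa_2,\ldots$. Their partial sums rise from $0$ to $1$ along the odd legs and return to $0$ along the even legs. For an infinite set $T=\{t_1<t_2<\cdots\}\subset\NN^*$, put
$$y_n(T)=\sum_{i:\,t_i\le n}\kappa_i\in[0,1].$$
The map $T\mapsto y(T)$ is continuous for the product topologies.

\medskip\noindent\emph{A set of times on which $\pi$ keeps the same preference.}
Every limit measurable family of infinite subsets of $\NN^*$ is Ramsey: for some infinite set $T_0$, it contains all the infinite subsets of $T_0$ or none of them. Indeed, the sets with the Baire property in the Ellentuck topology are Ramsey, and they form a $\sigma$-algebra that contains the Borel sets and is closed under the Souslin operation \cite[Theorem 19.14 and Corollary 29.14]{Kechris}.

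Apply this to the family $\{T:\pi_1(\{1\}|(y(T),*))\ge1/2\}$. We obtain an infinite set $T_0$ and an action $b\in\{0,1\}$ such that
\begin{equation}
\label{eq-ramsey}
\pi_1(\{b\}|(y(T),*))\le1/2\qquad\text{for every infinite }T\subset T_0.
\end{equation}
If $\pi$ is deterministic, the left side is $0$. We now construct a random $T\subset T_0$ for which $y_n(T)\to b$ in probability.

\medskip\noindent\emph{The random set.}
Put the four smallest elements of $T_0$ in $T$ if $b=1$, and leave them out if $b=0$. After these four times the sequence is at level $b$. Group the remaining legs in pairs. The $j$-th \emph{excursion} consists of legs $2j-1+b$ and $2j+b$, and it starts and ends at level $b$. Its number of jumps $N_j$ increases with $j$. These jumps have sum $0$, and the sum of their squares is at most $5\cdot16^{-j}$.

Cut the rest of $T_0$ into consecutive blocks $I_1,I_2,\ldots$ with $|I_k|=2^{N_k}-1$, and set $n_k=\max I_k$. These integers depend only on $\pi$. Let $e$ be a rate with $\sum_ke_{n_k}=\infty$. Declare the blocks \emph{active} independently, block $k$ with probability $p_k=\frac12\min(1,e_{n_k})$. Almost surely, infinitely many blocks are active. Let $k(j)$ be the index of the $j$-th active block, and note that $k(j)\ge j$.

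The $j$-th excursion is placed in $I_{k(j)}$ by a random binary search. Put its $N_j$ jumps in a uniformly random order $c_1,\ldots,c_{N_j}$, independently of all other choices. Start with the list of the first $2^{N_j}-1$ elements of $I_{k(j)}$. At step $i=1,\ldots,N_j$, do the following.
\begin{itemize}
\item Add the median $\tau_i$ of the current list to $T$.
\item Keep the part of the list to the right of $\tau_i$ if $c_i$ belongs to the first leg of the excursion, and the part to the left otherwise.
\end{itemize}
The two legs have opposite signs. So, once the active blocks are given, $\tau_i$ is a function of $c_1,\ldots,c_{i-1}$.

A time chosen with a jump of the first leg is smaller than all the times chosen later in the search. A time chosen with a jump of the second leg is larger than all of them. Hence all the times of the first kind precede all those of the second kind. Consequently, \emph{the jump of $y(T)$ at time $\tau_i$ is exactly $c_i$}.

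No other element is added to $T$. Write $y=y(T)$, and let $\nu$ be the law of $(y,*)$.

\medskip\noindent\emph{Proof of (a) and (c).}
Let $n\ge\min I_1$. We have $y_n=b$ unless $\min I_k\le n\le n_k$ for an active block $k$. At most one $k$ satisfies these inequalities, and for it $p_k\le e_{n_k}/2\le e_n/2$. Thus $\EE|y_n-b|\le e_n/2$. For $p>m\ge n$ and $P\in\cS(\nu)$, it follows that
$$R_p(P)-R_m(P)\le\EE|y_p-y_m|\le e_n.$$
This proves (a). It also follows that
$$L(P)=\lim_n\EE^P[1-|y_n-A_1|]=P(A_1=b).$$
Hence $L^*(\nu)=1$ and $\nu$ is admissible. Now (c) follows from \eqref{eq-ramsey}.

\medskip\noindent\emph{Proof of (b).}
For $t\ge2$, the reward at time $t$ is $(2A_1-1)(y_t-y_{t-1})$. Fix $P\in\cS(\nu)$, and let $\alpha_t\in\{-1,0,1\}$ be the sign of the expectation of this reward. The $\alpha_t$ are not random, and
$$\sum_{t\in I_k}\big|\EE^P[r(X_t,A_t)]\big|\le\EE\Big|\sum_{t\in I_k}\alpha_t(y_t-y_{t-1})\Big|.$$
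Condition on the set of active blocks. The sum on the right vanishes if block $k$ is inactive. If $k=k(j)$, it equals $\sum_i\alpha_{\tau_i}c_i$, where $\alpha_{\tau_i}$ is a function of $c_1,\ldots,c_{i-1}$. By Lemma \ref{lem-cards}, its expected absolute value is at most $3\sqrt5\cdot4^{-j}$.

After time $n_1$ no jump occurs outside the blocks. Summing over $k>K$, we get
$$\sum_{t>n_K}\big|\EE^P[r(X_t,A_t)]\big|\le3\sqrt5\,\sum_{j\ge1}4^{-j}\Pr(k(j)>K).$$
The right side does not depend on $P$. It tends to $0$ as $K\to\infty$, because each $k(j)$ is almost surely finite. \hfill$\Box$

\begin{remark}
Comments on Theorem \ref{thm-ex}.
\begin{enumerate}[(a)]
\item The constant $1/2$ is sharp, since a fair coin earns $1/2$ from every state $(y,*)$.
\item Property (b) concerns the series of expected rewards. The gains and the losses taken separately have infinite sums, so the theorem is about $L$ and not about $J$.
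\item Discounting does not help when returns are unbounded. Given $\beta<1$, add the time $t$ to the state and multiply the reward by $\beta^{1-t}$. The discounted rewards are then those of the guessing model.
\item Under the continuum hypothesis, the theorem does not extend to all universally measurable policies. Mokobodzki's medial limit \cite{Meyer} is then a universally measurable function $\Lambda$ on $[0,1]^{\NN^*}$ that equals the limit in probability of $y_n$ almost surely, under every law for which this limit exists. If $\nu$ is admissible and carried by the states $(y,*)$, the guess $\mathbf{1}_{\{y_p>y_m\}}$ shows that $\EE|y_p-y_m|\le\eps_m(\nu)$ for $p>m$. So the limit exists, and the guess $\mathbf{1}_{\{\Lambda(y)\ge1/2\}}$ is optimal for all such $\nu$.
\end{enumerate}
\end{remark}

The summability condition of Theorem \ref{thm-stat} and the divergence condition of Theorem \ref{thm-ex} are complementary, which gives our main result. For a set $\cE$ of rates, call $\nu$ \emph{$\cE$-admissible} if it is admissible and there is $e\in\cE$ with $\eps_n(\nu)\le e_n$ for all large $n$.

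\begin{theorem}
\label{thm-main}
For a set $\cE$ of rates, the following are equivalent.
\begin{enumerate}[(i)]
\item There is a rate $e^*$ such that each $e\in\cE$ satisfies $e_n\le e^*_n$ for all large $n$.
\item Every model has a limit measurable deterministic stationary policy that is optimal for all $\cE$-admissible $\nu$.
\item The guessing model has a limit measurable policy $\pi$ with $L(P^\pi_\nu)>L^*(\nu)-1/2$ for all $\cE$-admissible $\nu$.
\end{enumerate}
\end{theorem}
\textbf{Proof:} Assume (i), and choose horizons with $\sum_ke^*_{n_k}<\infty$. Every $\cE$-admissible $\nu$ then belongs to $\cN$. Proposition \ref{prop-DG} and Theorem \ref{thm-stat} give (ii). Clearly (ii) implies (iii).

Assume (iii), and let $(n_k)$ be the integers that Theorem \ref{thm-ex} attaches to $\pi$. Then $\sum_ke_{n_k}<\infty$ for every $e\in\cE$. As the terms are nonincreasing, $ke_{n_k}\to0$. Hence (i) holds with $e^*_n=1$ for $n<n_1$ and $e^*_n=1/k$ for $n_k\le n<n_{k+1}$. \hfill$\Box$

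\bigskip

For instance, in every model a single limit measurable stationary policy is optimal for all the admissible distributions whose tails decay at least like some negative power of $\log n$. Condition (i) fails for the set of all rates, and that set corresponds to Assumption (A.1) itself.

\appendix
\section{Appendix: an inequality for random orderings}

The following is a form of the familiar square-root bound for guessing the cards of a shuffled deck.

\begin{lemma}
\label{lem-cards}
Let $c_1,\ldots,c_N$ be a uniformly random ordering of $N$ real numbers with sum $0$ and sum of squares $\sigma^2$. If each $\gamma_i\in[-1,1]$ is a function of $c_1,\ldots,c_{i-1}$, then
$$\EE\Big|\sum_{i=1}^N\gamma_ic_i\Big|\le3\sigma.$$
\end{lemma}
\textbf{Proof:} We have $\EE[c_i^2]=\sigma^2/N$. Since the sum vanishes, exchangeability gives $\EE[c_ic_j]\le0$ for $i\ne j$. The conditional mean
$$m_i=\EE[c_i\,|\,c_1,\ldots,c_{i-1}]=\frac{c_i+\cdots+c_N}{N-i+1}$$
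therefore satisfies $\EE[m_i^2]\le\sigma^2/(N(N-i+1))$. Hence
$$\EE\Big|\sum_i\gamma_im_i\Big|\le\frac{\sigma}{\sqrt N}\sum_{l=1}^N\frac1{\sqrt l}\le2\sigma.$$
The variables $\gamma_i(c_i-m_i)$ are martingale differences with second moments at most $\sigma^2/N$. Their sum thus has expected absolute value at most $\sigma$. Adding the two bounds proves the lemma. \hfill$\Box$

\end{document}
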